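\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\LL}{\mathscr L}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\lip}{\operatorname{Lip}}
\newcommand{\var}{\operatorname{Var}}

\begin{document}

\title{{\bf A weighted Gaussian concentration inequality\\
for intermittent maps of the interval}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a map of the unit interval with two full branches, one of them
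uniformly expanding and the other equal to $x+2^\alpha x^{1+\alpha}$, where
$0<\alpha<1$. For bounded observables of $n$ successive iterates, we prove a
variance inequality and a self-normalized Gaussian bound on the upper tail.
They involve only one-sided Lipschitz constants, which may depend on the orbit.
The squares of these constants are weighted according to the position of the
orbit. For $\alpha<1/2$ the weight is $x^{-\alpha}$, the bounds do not depend on
$n$, and no weight $o(x^{-\alpha})$ is possible. For $\alpha\geq1/2$ the weight
contains an additional term depending on $n$. As a consequence, the largest
variance of a convex function of $n$ iterates which is $1$-Lipschitz for the
Euclidean norm is of exact order $n^\alpha$. We also treat singular values, the
integrated periodogram and shadowing.

\bigskip

\noindent{\bf key-words}: indifferent fixed point, weighted Poincar\'e
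inequality, convex observable, self-normalization, transport inequality,
periodogram, shadowing.
\end{abstract}

\tableofcontents

\section{Introduction}

A concentration inequality bounds the fluctuations of $f(X_0,\ldots,X_{n-1})$
by the sensitivity of $f$ to its arguments. For independent bounded variables
there are two kinds of such inequalities. The first kind uses the constants
$\lip_j(f)$, that is, the worst sensitivity to each variable taken separately.
The second kind, which goes back to Talagrand \cite{talagrand}, uses the
sensitivity at the point which is actually observed. For a convex function this
is the gradient. The two resulting bounds on the variance can differ by a factor
$n$, as they do for the norm of a matrix with $n$ entries.

For the orbits of a dynamical system, inequalities of the first kind are well
understood. They were obtained for expanding maps of the interval in \cite{cms}
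and for Young towers with exponential tails in \cite{ccs}. For the map with left
branch $x+2^\alpha x^{1+\alpha}$, Chazottes, Collet, Redig and Verbitskiy
\cite{ccrv} proved the Devroye inequality
\begin{equation}\label{old}
\var f(x,Tx,\ldots,T^{n-1}x)\leq C\sum_j\lip_j(f)^2
\end{equation}
when $\alpha<4-\sqrt{15}$. Chazottes and Gou\"ezel \cite{cg} extended it to
$\alpha<1/2$ and to higher moments. Gou\"ezel and Melbourne \cite{gm} found the
optimal moment bounds for all $\alpha<1$, and Dedecker, Gou\"ezel and
Merlev\`ede \cite{dgm} proved tail bounds of Fuk--Nagaev type. All these results
are expressed through the numbers $\lip_j(f)$. The tails they give are
polynomial, and this is unavoidable even for Birkhoff sums \cite{mn}.

Inequalities of the second kind were extended to dependent variables by Marton
\cite{marton}, Samson \cite{samson} and Wintenberger \cite{w1}, under uniform
contraction or mixing assumptions. Such assumptions fail near an indifferent
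fixed point, and we shall see that the conclusions fail too unless a weight is
introduced. To our knowledge, no inequality of the second kind has been
available for these maps.

In this paper we prove one, for maps with two full branches and every
$\alpha\in(0,1)$ (Theorem \ref{main}). Let us describe it for $\alpha<1/2$.
Suppose that a bounded observable $K$ satisfies, for all $x$ and $y$,
$$
K(x)-K(y)\leq\sum_{j=0}^{n-1}L_j(x)\,|T^jx-T^jy|,
\qquad\text{and let}\qquad
V(x)=\sum_{j=0}^{n-1}\frac{L_j(x)^2}{(T^jx)^{\alpha}}\,.
$$
Then, with a constant depending only on the map,
$$
\var K\leq C\,\E V\qquad\text{and}\qquad
\E\exp\big(\lambda(K-\E K)-C\lambda^2V\big)\leq1\quad(\lambda>0).
$$
The function $x^{-\alpha}$ is integrable for the invariant measure exactly when
$\alpha<1/2$, so constant $L_j$ give back \eqref{old} in its whole range. Even
for constant $L_j$ the second inequality is new. It shows that the polynomial
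tails become Gaussian once $K-\E K$ is divided by $\sqrt V$, a quantity which
can be read on the orbit. With variable $L_j$ we obtain, for all
$\alpha\in(0,1)$, the sharp bound $n^\alpha$ on the variance of convex functions
that are $1$-Lipschitz for the Euclidean norm. The constants $\lip_j(f)$ give no
better than $n$ for this class.

The proof follows Marton's transport method \cite{marton,samson}, applied to the
Markov chain of preimages, and ends with the duality argument of Bobkov and
G\"otze \cite{bg}. The closest precedent is \cite{w2}, where this method gives a
self-normalized bound for geometrically ergodic chains, with constant
coefficients and a weight coming from a Lyapunov function. See also \cite{ba}
for self-normalized Bernstein inequalities for regenerative processes, and
\cite{bl} for weighted Poincar\'e inequalities for heavy-tailed measures. As in
\cite{young}, we try to match two orbits at their simultaneous returns to a
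reference set. There are two new steps. One is a coupling of excursion lengths
along a binary tree, which produces the weight $x^{-\alpha}$ without logarithmic
loss. The other is an energy estimate, which takes the place of uniform mixing.

Section \ref{defs} collects the facts about the map that we use. The main
theorem is stated in Section \ref{results}, applied in Section
\ref{applications} and proved in Section \ref{proof}. Two elementary lemmas are
left to an appendix.

\section{The map and its backward orbits}\label{defs}

\subsection{The map and its invariant density}

Fix $\alpha\in(0,1)$ and put $\beta=1/\alpha$. Throughout the paper,
$$
T(x)=x+2^\alpha x^{1+\alpha}\quad\text{on }[0,1/2),
$$
and $T$ is a $C^2$ diffeomorphism from $[1/2,1]$ onto $[0,1]$ with $|T'|>1$.
Unless stated otherwise, $c$ and $C$ are positive constants depending only on
$T$, and $\asymp$ means equality up to such constants. When we follow orbits, we
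ignore the countably many points whose orbit meets $\{0,1/2,1\}$.

Let $\tau_0$ and $\tau_1$ be the left and right inverse branches. Put
$x_k=\tau_0^k(1)$ and $I_k=(x_{k+1},x_k]$, so that $I_0=(1/2,1]$. The inverse
branches of the first return map to $I_0$ are
$\phi_\ell=\tau_1\circ\tau_0^{\ell-1}$, $\ell\geq1$. The following facts are
classical, see \cite{lsv,young,hu}.
\begin{itemize}
\item One has $x_k\asymp(k+1)^{-\beta}$ and $|I_k|\asymp(k+1)^{-1-\beta}$.
\item On $I_0$ one has $|\phi_\ell'|\asymp\ell^{-1-\beta}$ and
$|\phi_\ell'|\leq\theta:=\sup|\tau_1'|<1$, and the functions $\log|\phi_\ell'|$
are Lipschitz uniformly in $\ell$.
\item There is an invariant probability measure $d\mu=h\,dx$, and $(T,\mu)$ is
exact. The density is continuous on $(0,1]$ and Lipschitz on $I_0$, and
$h(x)\asymp x^{-\alpha}$. In particular $\mu(I_k)\asymp(k+1)^{-\beta}$.
\end{itemize}
The symbols $\E$, $\var$ and $\|\cdot\|_p$ refer to $\mu$.

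\subsection{The chain of preimages}

The normalized transfer operator
$$
\LL f(z)=\sum_{Ty=z}\frac{h(y)}{h(z)|T'(y)|}\,f(y)
$$
is the transition operator of a Markov chain $(Z_i)_{i\geq0}$ with
$TZ_{i+1}=Z_i$. We write $\PP_z$ for its law when $Z_0=z$. Under $\mu$, and
given $T^Nx=z$, the sequence $(T^Nx,\ldots,Tx,x)$ is distributed as
$(Z_0,\ldots,Z_N)$ under $\PP_z$. By exactness,
\begin{equation}\label{exact}
\LL^Nf\longrightarrow\E f\quad\text{in }L^1(\mu),\text{ for every bounded
measurable }f.
\end{equation}

Starting from $z\in I_0$, the chain visits $\tau_0^kz\in I_k$ for $0\leq k<\ell$
and then comes back to $I_0$ at $\phi_\ell z$. We call this an excursion of
length $\ell$. The length has law
$p_z(\ell)=h(\phi_\ell z)|\phi_\ell'(z)|/h(z)$. By the facts above there is
$\Gamma>0$ such that, for all $y,z\in I_0$ and $\ell\geq1$,
\begin{equation}\label{law}
p_z(\ell)\asymp\ell^{-1-\beta},\qquad
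p_y(\ell)\geq e^{-\Gamma|y-z|}\,p_z(\ell).
\end{equation}
In particular an excursion is longer than $k$ with probability at most
$Ck^{-\beta}$. In the appendix (Lemma \ref{A1}) we deduce that
\begin{equation}\label{hit}
\PP_z(Z_k\in I_0)\geq c\qquad\text{for all }z\in I_0,\ k\geq0.
\end{equation}

\subsection{Birkhoff sums}

Two known results on $S_mv=\sum_{j<m}v\circ T^j$ will serve only to show that
our bounds are sharp. If $v$ is Lipschitz and $p>\max(2,2\beta-2)$, then
$\E|S_mv-m\E v|^p=O(m^{p+1-\beta})$ by \cite[Theorem 1.4]{gm}. Hence, for each
$\kappa>0$,
\begin{equation}\label{ld}
\mu\big(|S_mv-m\E v|\geq\kappa m\big)=O(m^{1-\beta}).
\end{equation}
If $\alpha=1/2$, the right branch is $2x-1$, and $v$ is $C^1$ with
$v(0)\neq\E v$, then $(S_mv-m\E v)/\sqrt{m\log m}$ converges in law to a
nondegenerate Gaussian variable \cite{gouezel}.

\section{Weighted concentration inequality}\label{results}

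For $n\geq1$ we define the weight
$$
w_n(x)=\min(x^{-\alpha},n)+\sigma_n,\qquad\text{where}\qquad
\sigma_n=\sum_{k=1}^nk^{1-\beta}.
$$
The sequence $\sigma_n$ is of order $1$, $1+\log n$ or $n^{2-\beta}$ according
as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. One has $\E w_n\asymp\sigma_n$,
and $w_n(x)\leq Cx^{-\alpha}$ when $\alpha<1/2$.

Fix $n$, and let $K:[0,1]\to\R$. A vector $L\in[0,\infty)^n$ is a {\em slope} of
$K$ at $x$ if
$$
K(x)-K(y)\leq\sum_{j=0}^{n-1}L_j\,|T^jx-T^jy|\qquad\text{for all }y\in[0,1].
$$
A measurable function $V:[0,1]\to[0,\infty]$ {\em controls} $K$ if, at every $x$
with $V(x)<\infty$, the function $K$ has a slope $L$ such that
$$
\sum_{j=0}^{n-1}L_j^2\,w_n(T^jx)\leq V(x).
$$
The basic examples are of the form $K(x)=f(x,Tx,\ldots,T^{n-1}x)$. If $f$ is
componentwise Lipschitz, with constant $\lip_j(f)$ in the variable of index $j$,
then $(\lip_j(f))_j$ is everywhere a slope of both $K$ and $-K$. If $f$ is
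convex, the absolute values of the coordinates of a subgradient form a slope of
$K$.

\begin{theorem}\label{main}
Let $T$ be as in Section \ref{defs}, with $0<\alpha<1$. There is a constant
$D=D(T)$ with the following property. For every $n\geq1$, every bounded
measurable $K$ and every $V$ which controls $K$,
\begin{equation}\label{expo}
\int\exp\big(\lambda(K-\E K)-D\lambda^2V\big)\,d\mu\leq1
\qquad\text{for all }\lambda>0,
\end{equation}
and
\begin{equation}\label{var}
\var K\leq2D\int V\,d\mu.
\end{equation}
\end{theorem}

For $\alpha<1/2$, inequality \eqref{var} contains \eqref{old}. For the same
$\alpha$ and for convex $C^1$ functions $f$, it gives the weighted Poincar\'e
inequality
$$
\var f(x,\ldots,T^{n-1}x)\leq C\sum_{j=0}^{n-1}\int
\frac{|\partial_jf(x,\ldots,T^{n-1}x)|^2}{(T^jx)^\alpha}\,d\mu(x).
$$
Tail and moment bounds follow by standard arguments.

\begin{corollary}\label{cor}
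In the setting of Theorem \ref{main}, assume that $0<\E V<\infty$. Then, for all
$t>0$ and $p\geq2$,
$$
\mu\Big(K-\E K\geq t\sqrt{V+\E V}\Big)\leq2e^{-t^2/(8D)},\qquad
\|(K-\E K)_+\|_p\leq C_p\|V\|_{p/2}^{1/2},
$$
where $C_p$ depends only on $T$ and $p$. If $\alpha<1/2$ and
$K(x)=f(x,\ldots,T^{n-1}x)$ with $f$ componentwise Lipschitz, then
\begin{equation}\label{gauss}
\mu\bigg(x:\ |K(x)-\E K|>t\,\Big(\sum_{j=0}^{n-1}
\frac{\lip_j(f)^2}{(T^jx)^\alpha}\Big)^{1/2}\bigg)\leq4e^{-ct^2}.
\end{equation}
\end{corollary}

\begin{proof}
We use the method of mixtures of \cite{pkl}. Put $X=K-\E K$, $y^2=2D\E V$ and
$Y^2=2D(V+\E V)$. Integrate \eqref{expo} against the probability density
$2y(2\pi)^{-1/2}e^{-\lambda^2y^2/2}$ on $\lambda>0$. This gives
$\E[\one_{X\geq0}\,(y/Y)\,e^{X^2/(2Y^2)}]\leq1$. By the Cauchy--Schwarz
inequality,
$$
\E\big[\one_{X\geq0}\,e^{X^2/(4Y^2)}\big]\leq(\E Y/y)^{1/2}\leq2^{1/4},
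$$
and the first bound follows.

The second bound for $p=2$ follows from \eqref{var}. For $p>2$, convexity shows
that a slope of $K$ multiplied by $\frac p2X_+^{p/2-1}$ is a slope of
$X_+^{p/2}$. So \eqref{var} and H\"older's inequality give
$$
\|X_+\|_p^p\leq\|X_+\|_{p/2}^p+\tfrac12Dp^2\,\|X_+\|_p^{p-2}\,\|V\|_{p/2}.
$$
The bound for $p$ thus follows from the bound for $\max(2,p/2)$, and we conclude
by induction.

For \eqref{gauss}, apply the first bound to $K$ and to $-K$ with
$V=C\sum_j\lip_j(f)^2(T^jx)^{-\alpha}$. Since $x^{-\alpha}$ is integrable and at
least $1$, we have $\E V\leq CV$ everywhere.
\end{proof}

Neither part of the weight can be made of smaller order.

\begin{proposition}\label{sharp}
After either of the following changes of $w_n$, inequality \eqref{var} no longer
holds with a constant independent of $n$, even for convex Lipschitz functions of
$(x,\ldots,T^{n-1}x)$.
\begin{itemize}
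\item[(a)] The term $\min(x^{-\alpha},n)$ is multiplied by a bounded measurable
function $\eta(x)\geq0$ which tends to $0$ as $x\to0$. Here $0<\alpha<1$.
\item[(b)] The term $\sigma_n$ is replaced by a nonnegative sequence
$o(\sigma_n)$. Here $\alpha>1/2$, or else $\alpha=1/2$ and the right branch is
$2x-1$.
\end{itemize}
\end{proposition}

This is proved in Subsection \ref{convexsec}.

\begin{remark}
There is no conflict between \eqref{gauss} and the polynomial lower bounds of
\cite{mn}. These come from orbits which stay near $0$ for a long time, and on
such orbits the normalization is large. Note also that \eqref{expo} concerns the
upper tail only, unless $-K$ is controlled as well. We do not claim that it
implies all the unnormalized estimates of \cite{gm,dgm} for componentwise
Lipschitz functions.
\end{remark}

\section{Applications}\label{applications}

\subsection{Convex observables}\label{convexsec}

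\begin{theorem}\label{convex}
Let $0<\alpha<1$. Let $v:[0,1]\to\R$ be Lipschitz, and let $f:\R^n\to\R$ be
convex and $1$-Lipschitz for the Euclidean norm. Then
$$
\var f\big(v(x),v(Tx),\ldots,v(T^{n-1}x)\big)\leq C\,\lip(v)^2\,n^\alpha.
$$
For $v(x)=x$ and every $n$, there is such an $f$ for which the variance is at
least $cn^\alpha$.
\end{theorem}

\begin{proof}
Subgradients of $f$ have norm at most $1$. The observable is therefore
controlled by $\lip(v)^2(M_n+\sigma_n)$, where
$M_n(x)=\max_{j<n}\min((T^jx)^{-\alpha},n)$. For $k\geq1$, invariance of $\mu$
gives
$$
\mu(x>x_k,\ Tx\leq x_k)=\mu(x\leq x_k,\ Tx>x_k)=\mu(I_k).
$$
Hence the orbit visits $[0,x_k]$ before time $n$ with probability at most
$C(k^{1-\beta}+nk^{-\beta})$. Since $M_n\leq n$, we get
$\mu(M_n>s)\leq Cns^{-\beta}$ for all $s>0$, so that $\E M_n\leq Cn^\alpha$.
Moreover $\sigma_n=o(n^\alpha)$, because $2-\beta<\alpha$. The upper bound now
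follows from \eqref{var}.

For the lower bound we may assume that $n$ is large, since $f(z)=z_0$ deals with
bounded $n$. Let $\kappa=\frac12\int x\,d\mu$ and $m=\lceil Mn^\alpha\rceil$,
where $M$ is a constant. Put
$$
f(z)=\frac1{\sqrt m}\ \max_{0\leq i<\lfloor n/m\rfloor}
\Big(\kappa m-\sum_{j=im}^{im+m-1}z_j\Big)_+,
\qquad K(x)=f(x,\ldots,T^{n-1}x).
$$
This $f$ is convex and $1$-Lipschitz. By \eqref{ld},
$\mu(K>0)\leq Cnm^{-\beta}\leq CM^{-\beta}$. Fix $M$ so that
$\mu(K=0)\geq1/2$.

Let $J=(x_{3m},x_{2m}]$ and $E_i=T^{-im}J$ for $0\leq i<\lfloor n/m\rfloor$. For
large $n$ we have $x_m\leq\kappa/2$, so $K\geq\kappa\sqrt m/2$ on each $E_i$.
Also $\mu(J)\asymp m^{1-\beta}$, so $s:=\sum_i\mu(E_i)\asymp1$. The chain of
preimages, started in $J$, can be in $J$ after $m$ or more steps only if it has
visited $I_0$ in between. Once it has visited $I_0$, it is in $I_k$ at a
prescribed time with probability at most $Ck^{-\beta}$, because this requires an
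excursion longer than $k$ to start at a prescribed time. Summing over
$2m\leq k<3m$, we get $\mu(E_i\cap E_{i'})\leq C\mu(J)^2$ for $i\neq i'$. The
Cauchy--Schwarz inequality gives $\mu(\bigcup E_i)\geq s^2/(s+Cs^2)\geq c$.
Therefore
$$
\var K\geq\mu(K=0)\,\mu\Big(\bigcup E_i\Big)\,\frac{\kappa^2m}4\geq cn^\alpha.
\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
(a) For every $\eps>0$, the modified weight is at most
$\eps\min(x^{-\alpha},n)+C_\eps+\sigma_n$ on $(0,1]$. The proof of the upper
bound above would then give a variance $o(n^\alpha)$, uniformly in $f$. This
contradicts the lower bound.

(b) Take $K=S_nv$ with $v(x)=(x-1/2)_+^2$. The vector $(\one_{T^jx>1/2})_j$ is a
slope, so the modified inequality would give $\var K=o(n\sigma_n)$. But $K$
vanishes on $[0,x_n]$ and $\E K\asymp n$, whence $\var K\geq cn^{3-\beta}$. This
is a contradiction when $\alpha>1/2$. For $\alpha=1/2$, the limit theorem quoted
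after \eqref{ld} gives $\var K\geq cn\log n$ for large $n$, again a
contradiction.
\end{proof}

\subsection{The largest singular value}

Let $v$ be Lipschitz and not identically zero. Fill an $m\times m$ matrix, in
any fixed order, with the numbers $v(T^jx)$, $0\leq j<m^2$. Let $s_m(x)$ be its
largest singular value.

\begin{theorem}
For $0<\alpha<1$ one has $\var s_m\leq C\lip(v)^2m^{2\alpha}$. If $\alpha<1/2$,
then $s_m/\E s_m\to1$ in $L^2(\mu)$.
\end{theorem}

\begin{proof}
The operator norm is a convex function of the entries, $1$-Lipschitz for the
Euclidean norm, so Theorem \ref{convex} applies. The sum of the squares of the
entries is at most $ms_m^2$, whence $\E s_m^2\geq m\E v^2$. For $\alpha<1/2$ it
follows that $\var s_m=o((\E s_m)^2)$.
\end{proof}

Here \eqref{old} gives only $\var s_m=O(m^2)$, which is trivial since
$s_m\leq m\|v\|_\infty$.

\subsection{The integrated periodogram}

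For a real Lipschitz function $v$ and $\vartheta\in[0,2\pi]$, let
$$
J_n(\vartheta;x)=\frac1n\int_0^\vartheta
\Big|\sum_{j=0}^{n-1}e^{-ijs}v(T^jx)\Big|^2ds.
$$

\begin{theorem}
Let $0<\alpha<1/2$. There is a constant $C_v$, depending only on $T$ and $v$,
such that for every $n$ and every continuous $J:[0,2\pi]\to\R$,
$$
\var\Big(\max_{\vartheta}|J_n(\vartheta;\cdot)-J(\vartheta)|\Big)
\leq\frac{C_v}n\,.
$$
\end{theorem}

\begin{proof}
In this proof constants may depend on $v$. Put $\xi=(v(T^jx))_{j<n}$. Then
$J_n(\vartheta;x)=n^{-1}\langle\xi,A_\vartheta\xi\rangle$, where
$(A_\vartheta)_{jk}=\sin((j-k)\vartheta)/(j-k)$ for $j\neq k$ and
$(A_\vartheta)_{jj}=\vartheta$. As a quadratic form,
$0\leq A_\vartheta\leq2\pi$. The matrix $(\one_{j\neq k}/(j-k))$ is bounded on
$\ell^p(\mathbb Z)$ for $1<p<\infty$ by the theorem of M.~Riesz \cite{riesz}.
Expanding the sine, we see that $A_\vartheta$ is bounded on $\ell^p$ uniformly
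in $n$ and $\vartheta$.

Let $K$ be the maximum in the statement, and let $\vartheta$ achieve it at $x$.
With $\xi'=(v(T^jy))_{j<n}$,
$$
K(x)-K(y)\leq\frac1n\big|2\langle A_\vartheta\xi,\xi-\xi'\rangle
-\langle A_\vartheta(\xi-\xi'),\xi-\xi'\rangle\big|.
$$
Since $v$ is bounded and Lipschitz, $L_j=Cn^{-1}(|(A_\vartheta\xi)_j|+1)$ is a
slope at $x$. Choose $s\in(1,\beta-1)$, so that $x^{-\alpha s}$ is
$\mu$-integrable. By H\"older's inequality and the $\ell^p$ bound with
$p=2s/(s-1)$, the function
$$
V(x)=\frac Cn\Big(\frac1n\sum_{j<n}(T^jx)^{-\alpha s}\Big)^{1/s}
$$
controls $K$. By Jensen's inequality $\E V\leq C/n$.
\end{proof}

The rows of $A_\vartheta$ can have $\ell^1$ norm of order $\log n$, so the usual
estimate of the componentwise constants leads only to $(\log n)^2/n$.

\subsection{Shadowing}

Let $A$ be a set of positive measure. We ask whether the orbit of $x$ can be
followed by an orbit starting in $A$, when the errors are counted with
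coefficients that may be chosen after $x$ is known. This is measured by the
following analogue of Talagrand's convex distance:
$$
d_A(x)=\sup_{L\in[0,\infty)^n\setminus\{0\}}\ \inf_{y\in A}\
\frac{\sum_{j<n}L_j|T^jx-T^jy|}{\big(\sum_{j<n}L_j^2\,w_n(T^jx)\big)^{1/2}}\,.
$$
It is a lower semicontinuous function of $(x,\ldots,T^{n-1}x)$, hence
measurable.

\begin{theorem}
For $0<\alpha<1$, all $n\geq1$ and all $t>0$,
$$
\mu(d_A>t)\leq\exp\Big(-\frac{\mu(A)^2t^2}{4D}\Big).
$$
\end{theorem}

\begin{proof}
Let $K=t\one_{A^c}$. Let $V=1$ on $\{d_A>t\}$ and $V=\infty$ elsewhere. By the
definition of $d_A$, the function $V$ controls $K$. On $\{d_A>t\}$ we have
$K-\E K=t\mu(A)$. Apply \eqref{expo} with $\lambda=t\mu(A)/(2D)$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof}

We write $H(q|p)=\int\log(dq/dp)\,dq$ for the relative entropy. Its variational
formula implies that, for $f\geq0$,
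\begin{equation}\label{ent}
\int f\,dq\leq H(q|p)+\int(e^f-1)\,dp.
\end{equation}

Fix $N\geq n$ and $z\in I_0$, and let $W=\{N-n+1,\ldots,N\}$. The points $Z_i$,
$i\in W$, form the orbit of length $n$ of $Z_N$. The theorem will be deduced
from the following transport inequality.

\begin{proposition}\label{transport}
Let $\Q$ be a probability measure whose density with respect to $\PP_z$ is a
function of $Z_N$. There is a coupling of $Z\sim\Q$ and $Z'\sim\PP_z$ such that
$$
\E_\Q\sum_{i\in W}\frac{\Delta_i^2}{w_n(Z_i)}\leq C_*\,H(\Q|\PP_z),
$$
where $\Delta_i$ is the conditional expectation of $|Z_i-Z_i'|$ given the whole
sequence $Z$. The constant $C_*$ depends only on $T$.
\end{proposition}

\subsection{First coupling: excursion lengths}

\begin{lemma}\label{tree}
Let $p=p_y$ for some $y\in I_0$, and let $q$ be a probability measure on
$\{1,2,\ldots\}$ with $H=H(q|p)<\infty$. There is a Markov kernel $\pi$ with
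$q\pi=p$ such that
\begin{equation}\label{up}
\pi(\ell,m)\leq C\,(p(m)-q(m))_+\qquad\text{for }m>\ell,
\end{equation}
and
\begin{equation}\label{down}
\sum_\ell q(\ell)\bigg[(1-\pi(\ell,\ell))^2
+\sum_{k=1}^{\ell-1}\frac{\pi(\ell,[1,k])^2}k\bigg]\leq CH.
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta_+=(q-p)_+$, $\delta_-=(p-q)_+$ and $s=\min(p,q)$. We have
$H=\sum p\,\Psi(q/p)$ with $\Psi(u)=u\log u-u+1$. Since $\Psi(u)\geq(1-u)^2/2$
for $u\leq1$ and $\Psi(1+t)\geq\frac t2\log(1+t)$ for $t\geq0$,
\begin{equation}\label{two}
\sum\frac{\delta_-^2}p\leq2H,\qquad
\sum\delta_+\log\Big(1+\frac{\delta_+}p\Big)\leq2H.
\end{equation}

{\em Construction.} Consider the tree with root $1$ in which the parent of
$m\geq2$ is $\lfloor m/2\rfloor$. The descendants of $m$ of generation $k\geq0$
are the integers in $\mathcal D_k(m)=[2^km,2^k(m+1))$. Let
$\Phi(m)=\sum_{k\geq0}\delta_+(\mathcal D_k(m))$. Then
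$$
\Phi(m)=\delta_+(m)+\Phi(2m)+\Phi(2m+1),\qquad \Phi(1)=\sum\delta_-.
$$
Put $\rho=\Phi/(\Phi+s)$, with the convention $0/0=0$. A particle starts at
$\ell$. When it is at $m$, it leaves with probability $\rho(m)$, and otherwise
stops there. If it leaves $m\geq2$, it goes to the parent of $m$. If it leaves
the root, it is placed according to $\delta_-/\Phi(1)$ and stops. Let
$\pi(\ell,\cdot)$ be the law of its final position.

Suppose that the starting point has law $q$, and let $\nu(m)$ be the probability
of visiting $m$ during the descent. Then
$$
\nu(m)=q(m)+\rho(2m)\nu(2m)+\rho(2m+1)\nu(2m+1).
$$
The function $\Phi+s$ satisfies the same recursion. At each vertex, both
functions lie between $0$ and the $q$-mass of the subtree of that vertex.
Iterating the recursion $k$ times, we see that they differ by at most
$q([2^k,\infty))$. Hence $\nu=\Phi+s$. The mass which stops at $m$ during the
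descent is therefore $s(m)$, and the mass which leaves the root is $\Phi(1)$.
Thus $q\pi=s+\delta_-=p$.

To end at $m>\ell$ the particle must leave the root. Hence
$\pi(\ell,m)\leq\delta_-(m)/(\Phi(1)+s(1))\leq\delta_-(m)/p(1)$, which is
\eqref{up}.

\smallskip

{\em Proof of \eqref{down}.} Let $\chi(\ell,m)$ be the probability that the
particle started at $\ell$ visits $m$ and leaves it. As
$\chi(\ell,m)\leq\rho(m)$,
$$
\sum_\ell q(\ell)\chi(\ell,m)^2\leq\nu(m)\rho(m)^2
=\frac{\Phi(m)^2}{\Phi(m)+s(m)}\,.
$$
We have $1-\pi(\ell,\ell)\leq\chi(\ell,\ell)$. For $1\leq k<\ell$, let $m$ be
the vertex on the path from $\ell$ to the root such that
$\lfloor m/2\rfloor\leq k<m$. Then $\pi(\ell,[1,k])\leq\chi(\ell,m)$. The sum of
$1/k$ over $\lfloor m/2\rfloor\leq k<m$ is at most $2$. So the left side of
\eqref{down} is at most $3\sum\Phi^2/(\Phi+s)$.

Where $q\geq p/2$ we have $\Phi^2/(\Phi+s)\leq2\Phi^2/(\Phi+p)$. Where $q<p/2$
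we use
$$
\frac{\Phi^2}{\Phi+s}\leq\Phi\leq p+\frac{2\Phi^2}{\Phi+p}
\leq\frac{4\delta_-^2}p+\frac{2\Phi^2}{\Phi+p}\,.
$$
By \eqref{two}, it remains to show that $\sum\Phi^2/(\Phi+p)\leq CH$, which is
an inequality of Hardy type.

By \eqref{law}, $p(\mathcal D_k(m))\leq C2^{-k\beta}p(m)$. Since $\beta>1$, this
gives $\sum_k2^kp(\mathcal D_k(m))\leq Cp(m)$. By the Cauchy--Schwarz
inequality,
$$
\Phi(m)^2\leq C\big(\Phi(m)+p(m)\big)
\sum_{k\geq0}\ \sum_{\ell\in\mathcal D_k(m)}
\frac{\delta_+(\ell)^2}{\delta_+(\ell)+2^kp(\ell)}\,.
$$
For fixed $k$ the sets $\mathcal D_k(m)$ are disjoint. Moreover, for $t\geq0$,
$$
\sum_{k\geq0}\frac t{t+2^k}\leq2\int_{1/2}^\infty\frac{t\,du}{u(t+u)}
=2\log(1+2t)\leq4\log(1+t).
$$
Taking $t=\delta_+(\ell)/p(\ell)$ and using \eqref{two}, we obtain
$$
\sum\frac{\Phi^2}{\Phi+p}\leq
C\sum\delta_+\log\Big(1+\frac{\delta_+}p\Big)\leq CH.\qedhere
$$
\end{proof}

\subsection{Second coupling: backward orbits}

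Let $Z$ have law $\Q$. Let $0=t_0<t_1<\cdots$ be its times of visit to $I_0$,
and $\ell_r=t_{r+1}-t_r$. Let $q_r$ be the conditional law of $\ell_r$ given
$\ell_0,\ldots,\ell_{r-1}$. Put $\bar p_r=p_{Z_{t_r}}$ and
$H_r=H(q_r|\bar p_r)$. Since $Z_N$ is determined by $\ell_0,\ldots,\ell_N$, the
chain rule for entropy gives
\begin{equation}\label{chain}
\sum_{r=0}^N\E_\Q H_r=H(\Q|\PP_z).
\end{equation}
This is finite, as $Z_N$ takes finitely many values. Let $\pi_r$ be the kernel
given by Lemma \ref{tree} for $q_r$ and $\bar p_r$, and put
$b_r=1-\pi_r(\ell_r,\ell_r)$.

Given $Z$, we build $Z'$ from $Z_0'=z$, one excursion at a time, with fresh
randomness for each excursion. Suppose that $Z'_i=y\in I_0$. The length of the
next excursion is chosen as follows.
\begin{itemize}
\item If $i$ is none of the times $t_r$, it is drawn from $p_y$.
\item If $i=t_r$, let $d=|y-Z_{t_r}|$. With probability $e^{-\Gamma d}$ it is
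drawn from $\pi_r(\ell_r,\cdot)$. Otherwise it is drawn from the {\em residual
law} $(p_y-e^{-\Gamma d}\bar p_r)/(1-e^{-\Gamma d})$.
\end{itemize}
By \eqref{law}, the residual law is a probability measure, and it is at most
$p_y(1-e^{-2\Gamma d})/(1-e^{-\Gamma d})\leq2p_y$. It is used with probability
at most $\Gamma d$.

The choices made before time $t_r$ involve $Z$ only through
$\ell_0,\ldots,\ell_{r-1}$. Hence $\ell_r$ still has law $q_r$ when we condition
on all the excursions of $Z$ and $Z'$ begun before $t_r$. Since
$q_r\pi_r=\bar p_r$, in both cases above the new length has law $p_y$ given all
the excursions begun before $i$. Therefore $Z'$ has law $\PP_z$.

From now on $\bP$ and $\bE$ denote probability and expectation conditional on
the whole sequence $Z$. Let $t_r'$ be the first time $i\geq t_r$ at which
$Z_i'\in I_0$. Put $B=2\Gamma/(1-\theta)$ and
$$
U_r=\begin{cases}1-\exp(-B|Z_{t_r}-Z'_{t_r}|)&\text{if }t_r'=t_r,\\
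1&\text{if }t_r'>t_r.\end{cases}
$$
Define
\begin{align*}
u_r&=\bE U_r, & F_r(i)&=\bP(t_r'>i)\quad(i\geq t_r),\\
d_r&=\bE\big[|Z_{t_r}-Z'_{t_r}|\,\one_{t_r'=t_r}\big], &
a_r&=d_r+\bP(t_r<t_r'<t_{r+1}).
\end{align*}
Thus $u_r$ measures the mismatch at time $t_r$, and $a_r$ measures the part of
it which can be reduced during the next excursion of $Z$. The quantities $u_r$,
$F_r$ and $d_r$ depend only on $\ell_0,\ldots,\ell_{r-1}$, and they vanish for
$r=0$. Directly from the definitions,
\begin{equation}\label{easy}
F_r(i)\leq u_r\leq1,\qquad u_r\asymp F_r(t_r)+d_r,\qquad d_r\leq a_r\leq Cu_r.
\end{equation}

\begin{lemma}\label{step}
There is $c_1\in(0,1]$, depending only on $T$, such that $c_1a_r\leq u_r$ and
\begin{equation}\label{stepu}
u_{r+1}\leq u_r-c_1a_r+b_r.
\end{equation}
Let $G_\ell(k)=\sum_{m=1}^\ell(k+m)^{-\beta}$. Then, for $i\geq t_{r+1}$,
\begin{equation}\label{stepF}
F_{r+1}(i)\leq F_r(i)+C(a_r+b_r)\,G_{\ell_r}(i-t_{r+1})
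+C\sum_{m>i-t_r}(\bar p_r(m)-q_r(m))_+.
\end{equation}
Finally, for $0\leq k<\ell_r$,
\begin{equation}\label{stepD}
\Delta_{t_r+k}\leq Cu_r+\pi_r(\ell_r,[1,k]).
\end{equation}
\end{lemma}

\begin{proof}
To prove \eqref{stepu}, we condition also on $Z'$ up to time $t_r'$, and we
distinguish three cases.

Suppose that $t_r'=t_r$, and let $d=|Z_{t_r}-Z'_{t_r}|$. With probability at
least $e^{-\Gamma d}(1-b_r)$ the two excursions have the same length. They then
end at distance at most $\theta d$. Since $\Gamma+B\theta=B-\Gamma$, the
conditional mean of $U_{r+1}$ is at most
$$
1-e^{-(B-\Gamma)d}+b_r\leq U_r-\Gamma e^{-B}d+b_r.
$$
Suppose that $t_r<t_r'<t_{r+1}$. From $t_r'$ to $t_{r+1}$, the sequence $Z'$
moves as the chain of preimages. By \eqref{hit} it is in $I_0$ at time $t_{r+1}$
with probability at least $c$. The conditional mean of $U_{r+1}$ is then at most
$1-ce^{-B}=U_r-ce^{-B}$. Finally, if $t_r'\geq t_{r+1}$, then
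$U_{r+1}\leq1=U_r$. Together the three cases give \eqref{stepu}. By \eqref{easy}
we may decrease $c_1$ so that $c_1a_r\leq u_r$.

We turn to \eqref{stepF}. If $t'_{r+1}>i$ and $t_r'\leq i$, then for some
$m\in[1,\ell_r]$ the sequence $Z'$ begins, at time $t_{r+1}-m$, an excursion
longer than $i-t_{r+1}+m$. The case where this length is drawn from $\pi_r$
gives the last term of \eqref{stepF}, by \eqref{up}. The case where it is drawn
from the residual law has probability at most $Cd_r(i-t_r)^{-\beta}$. In the
remaining case $m<\ell_r$. The probability that $Z'$ visits $I_0$ strictly
between $t_r$ and $t_{r+1}$ is at most
$$
\bP(t_r<t_r'<t_{r+1})+\Gamma d_r+b_r\leq C(a_r+b_r).
$$
So each $m<\ell_r$ contributes at most $C(a_r+b_r)(i-t_{r+1}+m)^{-\beta}$.
Summing these bounds gives \eqref{stepF}.

For \eqref{stepD}, suppose that $t_r'=t_r$ and that the new length is drawn from
$\pi_r$ and exceeds $k$. This fails with probability at most
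$F_r(t_r)+\Gamma d_r+\pi_r(\ell_r,[1,k])$. When it holds, both points at time
$t_r+k$ are obtained by applying $\tau_0^k$, which is $1$-Lipschitz, to the
points at time $t_r$. This event therefore contributes at most $d_r$ to
$\Delta_{t_r+k}$. We conclude by \eqref{easy}.
\end{proof}

\subsection{An energy estimate}

We need weights on the times, in order to get a bound which does not depend on
$N$ when $\alpha\geq1/2$. Let $S\geq1$ be a constant to be chosen, and put
$$
\omega_i=\frac1{S+\sigma_{N+1-i}}\quad(0\leq i\leq N),\qquad
\omega_i=0\quad(i>N).
$$
For $0\leq t\leq N$ and $\ell\geq1$, write $R=N+1-t$ and
$g=\min(1,\omega_t\sigma_\ell)$. We show in the appendix (Lemma \ref{A2}) that,
with $C$ independent of $S$,
\begin{gather}
\omega_{t+\ell}-\omega_t\leq g/S,\label{om1}\\
\sum_{k=0}^{\ell-1}\omega_{t+k}\leq C\omega_t\min(\ell,R),\label{om2}\\
\sum_{k\geq0}\omega_{t+\ell+k}\,G_\ell(k)\leq Cg.\label{om3}
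\end{gather}

\begin{lemma}\label{energy}
One can choose $S$, depending only on $T$, so that
$$
\E_\Q\sum_{r=0}^N\omega_{t_r}u_r^2\leq C\,H(\Q|\PP_z).
$$
\end{lemma}

\begin{proof}
With $\Lambda\geq1$ to be chosen, define the energy
$$
\En_r=\Lambda\,\omega_{t_r}u_r^2+\sum_{i\geq t_r}\omega_iF_r(i)^2.
$$
It is bounded, and it vanishes for $r=0$ and whenever $t_r>N$. Fix $r$ with
$t_r\leq N$. We drop the index $r$ from $u,a,b,\ell,\bar p,q,H$, and we write
$\omega=\omega_{t_r}$, $F=F_r(t_r)$, $R=N+1-t_r$ and
$g=\min(1,\omega\sigma_\ell)$. Note that $\omega\leq g\leq1$. The constants $C$,
$C_1$, $C_2$ and $c_2$ in this proof do not depend on $S$ or $\Lambda$.

We begin with the second part of the energy. By \eqref{law},
$\sum_m\bar p(m)\min(m,R)^2\leq C(\sigma_R+R^{2-\beta})\leq C\sigma_R$. Hence
\eqref{om2}, the Cauchy--Schwarz inequality and \eqref{two} give
\begin{align*}
\sum_{i\geq t_{r+1}}\omega_i\sum_{m>i-t_r}(\bar p(m)-q(m))_+
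&\leq C\omega\sum_m(\bar p(m)-q(m))_+\min(m,R)\\
&\leq C\omega\sqrt{\sigma_RH}\leq C\sqrt{\omega H}.
\end{align*}
Since $F_{r+1}(i)\leq u_{r+1}\leq u+b$, we have
$$
F_{r+1}(i)^2-F_r(i)^2\leq2(u+b)\big(F_{r+1}(i)-F_r(i)\big)_+.
$$
The term $i=t_r$ is absent from $\En_{r+1}$. So, by \eqref{stepF} and
\eqref{om3}, the increment of the second part is at most
\begin{equation}\label{inc2}
-\omega F^2+C_1(u+b)\big((a+b)g+\sqrt{\omega H}\big).
\end{equation}
By \eqref{stepu}, \eqref{om1} and $c_1a\leq u$, the increment of the first part
is at most
\begin{equation}\label{inc1}
\Lambda\omega\,(-c_1au+2ub+b^2)+\frac\Lambda S\,g\,(u+b)^2.
\end{equation}

Let $\eps\in(0,1)$ and an integer $\ell_*\geq1$ be given, and set
$$
\Lambda=(1+C_1\sigma_{\ell_*})/c_1,\qquad S=4\Lambda/\eps.
$$
Since $a\leq Cu$, the term $C_1aug$ in \eqref{inc2} satisfies
$$
C_1aug\leq C_1\sigma_{\ell_*}\omega au+C_2\,gu^2\,\one_{\ell>\ell_*}.
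$$
The last term of \eqref{inc1} is at most $\frac\eps2gu^2+b^2$. Every other
positive term in \eqref{inc2} and \eqref{inc1} is bounded by a constant,
depending on $\Lambda$, times $\sqrt g\,u\,(b+\sqrt H)+b^2+H$. Their sum is thus
at most $\frac\eps2gu^2$ plus a constant times $b^2+H$. Finally
$F^2+au\geq c_2u^2$ by \eqref{easy}. Altogether,
$$
\En_{r+1}-\En_r\leq-c_2\,\omega u^2
+(\eps+C_2\one_{\ell>\ell_*})\,gu^2+C'(b^2+H),
$$
where $C'$ depends on $T$, $\eps$ and $\ell_*$.

We now average over $\ell\sim q$, given $\ell_0,\ldots,\ell_{r-1}$. The numbers
$u\leq1$, $\omega$ and $H$ are then fixed. The mean of $b^2$ is at most $CH$ by
\eqref{down}. For $0\leq f\leq1$, \eqref{ent} gives
$\int f\,dq\leq H+2\int f\,d\bar p$. We apply this to $g$ and to
$g\one_{\ell>\ell_*}$, and use $g\leq\omega\sigma_\ell\leq\omega\ell$. The
conditional mean of $\En_{r+1}-\En_r$ is therefore at most
$$
-\omega u^2\Big(c_2-2\sum_\ell(\eps+C_2\one_{\ell>\ell_*})\,\ell\,\bar p(\ell)\Big)
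+C''H,
$$
where $C''$ depends on $T$, $\eps$ and $\ell_*$. As
$\ell\bar p(\ell)\leq C\ell^{-\beta}$ is summable, we can fix $\eps$ and
$\ell_*$, depending only on $T$, so that the bracket is at least $c_2/2$. Take
expectations and sum over $0\leq r\leq N$. Since $\En_0=\En_{N+1}=0$, the lemma
follows from \eqref{chain}.
\end{proof}

\subsection{Proof of the transport inequality}

The constant $S$ is now fixed. Let $i=t_r+k\in W$ with $0\leq k<\ell_r$. Then
$Z_i\in I_k$, so $Z_i^{-\alpha}\geq c(k+1)$. Also $N+1-i\leq n$. Hence
\begin{equation}\label{wbounds}
\frac1{w_n(Z_i)}\leq\frac C{k+1}+\frac1n,\qquad
\frac1{w_n(Z_i)}\leq\frac1{\sigma_n}\leq(S+1)\,\omega_i.
\end{equation}
For $t_r\leq N$, put $W_r=W\cap[t_r,t_{r+1})$ and
$\Theta_r=\sum_{i\in W_r}1/w_n(Z_i)$. We have $\pi_r(\ell_r,[1,k])\leq b_r$ for
$k<\ell_r$, and $W$ has $n$ elements. So \eqref{stepD} and the first bound in
\eqref{wbounds} give
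\begin{equation}\label{cost}
\sum_{i\in W_r}\frac{\Delta_i^2}{w_n(Z_i)}\leq Cu_r^2\,\Theta_r
+C\bigg[b_r^2+\sum_{k=1}^{\ell_r-1}\frac{\pi_r(\ell_r,[1,k])^2}k\bigg].
\end{equation}
Condition on $\ell_0,\ldots,\ell_{r-1}$. The mean of the bracket is at most
$CH_r$ by \eqref{down}. By \eqref{wbounds} and \eqref{om2}, $\Theta_r$
satisfies, as a function of $\ell=\ell_r$,
$$
\Theta_r\leq C(1+\log\ell)\qquad\text{and}\qquad\Theta_r\leq C\omega_{t_r}\ell.
$$
The first bound lets us choose $\eta>0$, depending only on $T$, such that
$e^{\eta\Theta_r}\leq C\ell^{(\beta-1)/2}$. By \eqref{ent}, the inequality
$e^f-1\leq fe^f$ and the second bound,
$$
\eta\int\Theta_r\,dq_r\leq H_r+C\omega_{t_r}\sum_\ell\ell^{-(\beta+1)/2}
\leq H_r+C\omega_{t_r}.
$$
Since $u_r\leq1$ is fixed by the conditioning, the conditional mean of
\eqref{cost} is at most $C(H_r+\omega_{t_r}u_r^2)$. Sum over $r$, and apply
\eqref{chain} and Lemma \ref{energy}. This proves Proposition \ref{transport}.
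\qed

\subsection{Conclusion of the proof}

Put $D=C_*/4$. Let $V$ control $K$, let $\lambda>0$, and set
$\psi=\lambda K-D\lambda^2V$. We claim that
\begin{equation}\label{cond}
\LL^N(e^\psi)(z)\leq\exp\big(\lambda\LL^NK(z)\big)
\qquad(z\in I_0,\ N\geq n).
\end{equation}
We may assume that the left side is positive. Let $\Q$ have density proportional
to $e^{\psi(Z_N)}$ with respect to $\PP_z$. Under $\Q$, the variable $V(Z_N)$
takes finitely many values, all finite, and
$$
\log\LL^N(e^\psi)(z)=\E_\Q\,\psi(Z_N)-H(\Q|\PP_z).
$$
Take the coupling of Proposition \ref{transport}. Let $L$ be a slope of $K$ at
$Z_N$ with $\sum_jL_j^2w_n(Z_{N-j})\leq V(Z_N)$. It depends on $Z$ only, so
$$
\lambda\big(K(Z_N)-\bE K(Z_N')\big)\leq\lambda\sum_{j=0}^{n-1}L_j\Delta_{N-j}
\leq D\lambda^2V(Z_N)+\frac1{C_*}\sum_{i\in W}\frac{\Delta_i^2}{w_n(Z_i)}\,.
$$
Integrating, we get $\E_\Q\,\psi(Z_N)-\lambda\LL^NK(z)\leq H(\Q|\PP_z)$. This
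proves \eqref{cond}.

The functions $e^\psi$ and $K$ are bounded. By \eqref{exact}, along a
subsequence of $N$, the functions $\LL^N(e^\psi)$ and $\LL^NK$ converge almost
everywhere to $\E e^\psi$ and $\E K$. Since $\mu(I_0)>0$, \eqref{cond} gives
\eqref{expo}.

To prove \eqref{var} we may assume that $\E V<\infty$. Put
$Y_\lambda=\lambda(K-\E K)-D\lambda^2V$. By \eqref{expo},
$$
\E\big[\lambda^{-2}(e^{Y_\lambda}-1-Y_\lambda)\big]\leq D\,\E V.
$$
The integrand is nonnegative, and it tends almost everywhere to
$\frac12(K-\E K)^2$ as $\lambda\to0$. Fatou's lemma gives \eqref{var}, and
Theorem \ref{main} is proved. \qed

\section*{Appendix}

It remains to check \eqref{hit} and the three estimates on the weights
$\omega_i$.

\begin{lemma}\label{A1}
There is $c>0$ such that $\PP_z(Z_k\in I_0)\geq c$ for all $z\in I_0$ and
$k\geq0$.
\end{lemma}

\begin{proof}
Suppose that the chain does not visit $I_0$ at any time in $[k-m,k]$. Then, for
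some $i>m$, it begins at time $k-i$ an excursion longer than $i$. This has
probability at most $C\sum_{i>m}i^{-\beta}$. Fix $m$ so that this is at most
$1/2$. After its first visit to $I_0$ in $[k-m,k]$, the chain makes only
excursions of length one until time $k$ with probability at least
$(\inf_yp_y(1))^m$, which is positive by \eqref{law}.
\end{proof}

\begin{lemma}\label{A2}
Inequalities \eqref{om1}, \eqref{om2} and \eqref{om3} hold, with $C$ independent
of $S$ and $N$.
\end{lemma}

\begin{proof}
Let $\gamma=\max(2-\beta,1/2)<1$. For $1\leq m\leq R$, the order of growth of
$\sigma$ gives
$$
\frac{S+\sigma_R}{S+\sigma_m}\leq\frac{\sigma_R}{\sigma_m}
\leq C\Big(\frac Rm\Big)^\gamma.
$$
Summing over $m$, we get $\sum_{k<R}\omega_{t+k}\leq CR\,\omega_t$. The sequence
$\omega_{t+k}$ is nondecreasing for $0\leq k<R$ and vanishes afterwards. By
Chebyshev's sum inequality, every nonnegative nonincreasing sequence $G$
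therefore satisfies
\begin{equation}\label{cheb}
\sum_{k\geq0}\omega_{t+k}\,G(k)\leq C\omega_t\sum_{k=0}^{R-1}G(k).
\end{equation}
The choice $G(k)=\one_{k<\ell}$ gives \eqref{om2}.

If $t+\ell>N$, then \eqref{om1} and \eqref{om3} are trivial. Otherwise let
$R'=R-\ell\geq1$. The sequence $\sigma$ is subadditive, so
$\sigma_R\leq\sigma_{R'}+\sigma_\ell$. Hence
$$
\omega_{t+\ell}-\omega_t=(\sigma_R-\sigma_{R'})\,\omega_t\,\omega_{t+\ell}
\leq\sigma_\ell\,\omega_t/S.
$$
The same difference is at most $1/S$, and \eqref{om1} follows.

Finally, $\sum_{k\geq0}G_\ell(k)\leq C\sigma_\ell$ and
$G_\ell(k)\leq C(k+1)^{1-\beta}$. Applying \eqref{cheb} at time $t+\ell$, we
bound the left side of \eqref{om3} by $C$ times
$$
\frac{\min(\sigma_\ell,\sigma_{R'})}{S+\sigma_{R'}}
\leq\frac{\sigma_\ell}{S+\max(\sigma_\ell,\sigma_{R'})}
\leq\min(1,2\omega_t\sigma_\ell)\leq2g.\qedhere
$$
\end{proof}

\end{document}
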